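\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=3.25cm,right=3.25cm]{geometry}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Le}{L^{\mathrm{e}}}
\newcommand{\Tb}{\bar T}
\newcommand{\Lb}{\bar L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Voronoi integration at every bounce: the complexity of\\ the rendering equation in polyhedral scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Path tracing computes a pixel with root mean square error $\varepsilon$ at a cost of order $\varepsilon^{-2}$. Voronoi reweighting improves this exponent for planar integrals, but the improvement is lost as soon as the samples carry the noise of later bounces.

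We show that the planar rate can be reached for the whole rendering equation, with occlusion, touching faces and infinitely many bounces. The scene is a triangle mesh with albedo bounded away from one. The materials are $\alpha$-H\"older on each triangle, $0<\alpha\le1$, and are diffuse or, more generally, polynomial in the directions. We place graded Poisson--Voronoi samples on the surfaces at each bounce, and sum all the paths through them in near-linear time. This gives an unbiased estimator of a pixel with error $\varepsilon$ and expected cost $O(\varepsilon^{-2/(1+\alpha)}\log^9(1/\varepsilon))$ in the real-number model. The constant is polynomial in the number of triangles and in the other parameters of the scene. No randomized algorithm has a better exponent.

For Lipschitz textures, the speed-up over path tracing is quadratic up to logarithms. For materials that are only H\"older in the directions, we obtain a smaller, but still polynomial, speed-up.
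\end{abstract}

\section{Monte Carlo methods for light transport}

\subsection{Background on the rendering equation}

The rendering equation \cite{Kajiya} expresses the value of a pixel as an integral over light paths of all lengths. Path tracing averages $n$ independent paths and has variance of order $n^{-1}$. Three features of the integral stand in the way of a better exponent:
\begin{itemize}
\item its dimension is infinite;
\item occlusion makes the integrand discontinuous;
\item the transport kernel is unbounded, and not even square integrable, where two walls meet.
\end{itemize}

Quasi-Monte Carlo points have long been used in rendering \cite{HeinrichKeller,Szirmay}. For discontinuous integrands in dimension $d$, however, the general error bound is $n^{-1/2-1/(4d-2)+o(1)}$ \cite{HeWang}, and its gain fades as paths get longer. Sequential quasi-Monte Carlo has a gain that depends only on the dimension of the state, but the analysis in \cite{Li} assumes Lipschitz dynamics and a fixed horizon. Heinrich and Math\'e \cite{HeinrichMathe} determined the randomized complexity of Fredholm equations with smooth kernels, a class that excludes both occlusion and corners.

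Another line of work compresses the matrix of a finite element discretization \cite{Hanrahan,Potter}. There the difficulty comes from pairs of patches that see each other only in part. The recent preprint \cite{NegLight} reaches a cost of $N\log^2N$ per iteration for $N$ elements. It estimates occlusion by quasi-Monte Carlo, and its cost bound rests on heuristic low-rank assumptions.

\subsection{Voronoi reweighting}

Weighting each sample by the volume of its Voronoi cell was studied in \cite{Vorechovsky} and, for rendering, in \cite{Guo}. Let $\eta$ be a Poisson process of intensity $n$ in the plane, and let $v_\eta(x)$ be the area of the cell of $x\in\eta$. Vandewi\`ele, Chenavier, Delepoulle and Renaud \cite{VCDR} proved that, for an $\alpha$-H\"older function $g$ with compact support,
\begin{equation}\label{eq:planar}
\EE\sum_{x\in\eta}g(x)v_\eta(x)=\int g,\qquad \VV\Big[\sum_{x\in\eta}g(x)v_\eta(x)\Big]=O(n^{-1-\alpha}).
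\end{equation}
A related estimator with this rate appears in \cite{Leluc}.

In \cite{VCDR} the weights are applied to the position of the primary ray in the pixel, and little gain is observed on diffuse surfaces. The reason is that $g(x)$ is not available: it is replaced by the score of an independent random path, with some variance $s^2(x)$. Conditioning on $\eta$ and using the Slivnyak--Mecke formula, we see that the variance of the estimator is then at least
\[
\EE\sum_{x\in\eta}s^2(x)v_\eta(x)^2\ \ge\ \frac1n\int s^2 .
\]
The authors of \cite{VCDR} conclude by suggesting that the method be carried beyond the primary ray.

Our goal is to do so without losing the rate \eqref{eq:planar}. We tessellate the surfaces of the scene, independently for each bounce, and join every sample of one bounce to every sample of the next. For triangle meshes with H\"older materials, Theorem~\ref{th:variance} shows that the resulting sum has variance $O(n^{-1-\alpha})$. When the materials are polynomial in the directions, which includes the diffuse case, Theorem~\ref{th:fast} evaluates the sum in near-linear time with exact visibility. Theorem~\ref{th:main}, the main result, removes the bias and gives the matching lower bound. We are not aware of an earlier algorithm proved to attain the optimal exponent for the rendering equation with occlusion.

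Several ingredients are classical. Joining independent layers of samples is the principle of stochastic meshes and product-form estimators \cite{Broadie,Kuntz}, and rendering has its own forms of path reuse \cite{Keller,Deng}. Refinement near edges is the usual answer to the singularities described in \cite{Rathsfeld}. We also use tree codes \cite{BarnesHut,Greengard}, range trees \cite{deBerg} and randomized truncation \cite{McLeish,Rhee}. Our contribution is to show that occlusion and corners do not spoil the planar rate, and that exact visibility can be built into a tree code at polylogarithmic cost.

\section{Approximation of the rendering equation using Poisson--Voronoi tessellations}\label{sec:approx}

The scene $S\subset\RR^3$ has diameter at most $1$ and is the union of $m$ disjoint, relatively open triangles, called faces. Each face has a unit normal, written $\nu_x$ at its points $x$. We put $\Sigma_x=\{\omega:|\omega|=1,\ \nu_x\cdot\omega\ge0\}$, and we let $r(x)$ be the distance from $x$ to the boundary of its face. Area measure is written $\mathrm dx$.

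\begin{enumerate}[(A1)]
\item There is $\kappa\in(0,1]$ such that $\dist(x,F)\ge\kappa\, r(x)$ for every $x\in S$ and every face $F$ not containing $x$.
\end{enumerate}

Every conforming mesh, that is, one whose closed triangles meet only in common edges or vertices, satisfies (A1) for some $\kappa$. This is clear for two disjoint closed triangles, and follows from Hoffman's bound \cite{Hoffman} for two that meet. Walls may therefore touch, and objects may stand on the floor.

Let $\omega_{xy}=(y-x)/|y-x|$. Let $V(x,y)$ be $1$ if the open segment $(x,y)$ misses $S$, and $0$ otherwise. The transport kernel is
\[
k(x,y)=V(x,y)G(x,y),\qquad G(x,y)=\frac{(\nu_x\cdot\omega_{xy})_+(\nu_y\cdot\omega_{yx})_+}{|x-y|^2},
\]
with $k(x,x)=0$. Given a reflectance $f$ and an emission $\Le$, the rendering equation is $L=\Le+TL$, where
\begin{equation}\label{eq:T}
Tu(x,\omega)=\int_S f(x,\omega,\omega_{xy})\,k(x,y)\,u(y,\omega_{yx})\dd y,\qquad \omega\in\Sigma_x .
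\end{equation}
Integrands are taken to be zero where $k$ vanishes. Given a sensor weight $W$ and viewing directions $\omega_0(x)\in\Sigma_x$, we want to compute
\[
I=\int_S W(x)\,L(x,\omega_0(x))\dd x .
\]

\begin{enumerate}[(A1),start=2]
\item There are $\alpha\in(0,1]$, $H\ge1$ and $\gamma\in[\frac12,1)$ with the following properties. On each face, $f$, $\Le$ and $W$ are bounded by $H$ and are $\alpha$-H\"older in all their variables with constant $H$, and $\omega_0$ is $H$-Lipschitz. Moreover,
\[
f(x,\omega,\omega')=f(x,\omega',\omega)\ge0,\qquad \int_{\Sigma_x}f(x,\omega,\omega')\,(\nu_x\cdot\omega')\dd\omega'\le\gamma .
\]
\end{enumerate}

The last two conditions are reciprocity and loss of energy. Under (A2), $T$ has norm at most $\gamma$ on bounded functions, so $L$ is well defined. Nothing is assumed across edges. In particular, a pixel of a pinhole camera is covered: it suffices to refine the mesh so that the polygons seen through the pixel are unions of faces.

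Throughout, $\alpha$ is fixed. The letter $C$ denotes a constant that may change from line to line and is bounded by a polynomial in $m$, $\kappa^{-1}$, $H$ and $(1-\gamma)^{-1}$.

\paragraph{One layer of samples.}
Let $n=2^J$ with $J\ge1$, and let $M\ge1$. With $\phi(t)=\min(1,(t-1)_+)$, put
\[
\chi_i=\phi(2^ir)-\phi(2^{i-1}r)\quad(1\le i\le J),\qquad \chi=\sum_{i=1}^J\chi_i=\phi(nr).
\]
The function $\chi_i$ takes values in $[0,1]$ and vanishes outside the strip $\{2^{-i}\le r\le2^{2-i}\}$. Also, $\chi=0$ where $r\le1/n$ and $\chi=1$ where $r\ge2/n$. For each face $F$ and each $i$, let $\eta_{F,i}$ be an independent Poisson process of intensity $Mn2^i$ on the whole plane of $F$. Define
\[
\mu=\sum_F\sum_{i=1}^J\ \sum_{x\in\eta_{F,i}\cap F}\chi_i(x)\,v_{\eta_{F,i}}(x)\,\delta_x .
\]
As with the stretched window of \cite{VCDR}, the points outside a strip serve only to shape the cells. Since $\{r\le t\}\cap F$ has area at most $3t$, the number of atoms of $\mu$ is Poisson with mean at most $12mMnJ$.

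\paragraph{All bounces.}
For a signed measure $\sigma$, let $T_\sigma$ be the operator \eqref{eq:T} with $\sigma(\mathrm dy)$ in place of $\mathrm dy$. Let $\ell$ be the least integer with $\gamma^\ell\le1/n$, and let $\mu_0,\dots,\mu_\ell$ be independent copies of $\mu$. We set
\begin{equation}\label{eq:recursion}
L_\ell=\Le,\qquad L_{j-1}=\Le+T_{\mu_j}L_j,\qquad Z_n=\int W(x)L_0(x,\omega_0(x))\,\mu_0(\mathrm dx).
\end{equation}

\begin{Th}\label{th:variance}
Assume (A1) and (A2). One can choose $M\le C$ so that, for every $n=2^J$,
\begin{enumerate}[(i)]
\item $|\EE Z_n-I|\le Cn^{-1}$;
\item $\VV[Z_n]\le Cn^{-1-\alpha}$.
\end{enumerate}
\end{Th}

The error of $L_j$ at a single point is much larger than this, because the integrand in \eqref{eq:T} jumps at silhouettes. But the pixel feels the layer $\mu_j$, for $j\ge1$, only through an average over the previous vertex of the path. This average turns hard shadows into soft ones, and \eqref{eq:planar} applies to it. The discontinuities survive only in terms that contain the errors of two layers at once. The grading of the samples, with density proportional to $n/r$, keeps the variance of these terms at $O(n^{-2})$ in spite of the corners.

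The proof is in Appendix~\ref{app:variance}.

\section{Application to global illumination}

\subsection{Summing all paths in near-linear time}

We work in the real-number model. An arithmetic operation, a comparison, an evaluation of an elementary function and a draw of a uniform random number each cost one unit. The mesh and the parameters in the assumptions are given. The materials are accessed by \emph{lookups}, also of unit cost.

\begin{enumerate}[(A1),start=3]
\item For each $x$, the functions $f(x,\cdot,\cdot)$ and $\Le(x,\cdot)$ are polynomials of degree at most $D$ in each direction, with coefficients bounded by $2^{H(D+1)}$. A lookup at $x$ returns these coefficients, together with $W(x)$ and $\omega_0(x)$.
\end{enumerate}

Diffuse scenes correspond to $D=0$. Larger $D$ allows glossy materials given by finite expansions in spherical harmonics. When (A3) is assumed, $C$ may also depend polynomially on $D$.

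Even for $D=0$, a direct evaluation of \eqref{eq:recursion} tests the visibility of all pairs of atoms in consecutive layers. This quadratic cost would cancel the gain of Theorem~\ref{th:variance}.

\begin{Th}\label{th:fast}
Assume (A1)--(A3). At an expected cost of at most $Cn\log^9n$, one can generate $\mu_0,\dots,\mu_\ell$ and compute a number $\widetilde Z_n$ with $\EE(\widetilde Z_n-Z_n)^2\le n^{-2}$.
\end{Th}

The key observation concerns the side on which a line $xy$ passes an edge of the mesh, a familiar test in visibility computations \cite{Teller}. The side is decided by comparing the polar angles of $x$ and $y$ around that edge, and each angle depends on one point only. The set of atoms visible from $x$ is therefore a signed combination of rectangles, in coordinates that do not depend on $x$. Sums over rectangles are range queries, and the smooth factor $G$ is handled by a tree code built on top of them. The proof is in Appendix~\ref{app:fast}.

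\subsection{An unbiased estimator with the optimal exponent}

\begin{Th}\label{th:main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item For every $n\ge2$ there is an estimator $\widehat I_n$, of expected cost at most $Cn\log^9n$, such that
\[
\EE\widehat I_n=I,\qquad \VV[\widehat I_n]\le Cn^{-1-\alpha}.
\]
\item Fix the mesh, $f$, $\omega_0$ and a sensor $W\ge0$ that is not identically zero. Let the emission range over the diffuse emissions with values in $[0,1]$ and $\alpha$-H\"older constant at most $1$ on each face. There is $c>0$ such that, for all $n\ge1$, every randomized algorithm that makes at most $n$ lookups on average for each of these inputs has mean square error at least $cn^{-1-\alpha}$ for one of them.
\end{enumerate}
\end{Th}

The least cost of a root mean square error $\varepsilon$ thus lies, for small $\varepsilon$ and up to constants, between
\[
\varepsilon^{-2/(1+\alpha)}\qquad\text{and}\qquad \varepsilon^{-2/(1+\alpha)}\log^9(1/\varepsilon).
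\]
Part (ii) is Bakhvalov's argument \cite{Bakhvalov}, and allows adaptive, nonlinear and biased algorithms. The point of the theorem is that this simple obstruction is the only one. Up to logarithms and a constant depending on the scene, global illumination costs no more than integrating one texture over one triangle.

\subsection{More general materials}

The polynomial dependence on $D$ allows us to weaken (A3). In the next statement, the constants in $O(\cdot)$ depend on the scene.

\begin{Cor}\label{cor:materials}
Assume (A1) and (A2).
\begin{enumerate}[(i)]
\item Suppose that, for some $c>0$ and every large $D$, lookups are available for materials that satisfy (A2) and (A3) with fixed $H$ and $\gamma$, and are uniformly within $\exp(-cD)$ of $f$ and $\Le$. Then $I$ has an unbiased estimator with variance $O(n^{-1-\alpha})$ and expected cost $n(\log n)^{O(1)}$.
\item Suppose only that a lookup returns one value of $f$, $\Le$, $W$ or $\omega_0$. There is $\beta>0$, depending only on $\alpha$, such that $I$ has an unbiased estimator with variance $O(N^{-1-\beta})$ and expected cost $O(N)$.
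\end{enumerate}
\end{Cor}

Part (i) applies, for example, to Gaussian lobes $\rho(x)\exp(\lambda(x)\,\omega\cdot R_x\omega')$ with H\"older parameters $\rho$ and $\lambda$, where $R_x$ is the reflection about the normal. One takes Taylor polynomials of even degree. We make no claim that the exponent in (ii) is optimal. Theorem~\ref{th:main} and the corollary are proved in Appendix~\ref{app:main}.

\section{Discussion and perspectives}

These results concern the rate of convergence for a given scene. We have not implemented the algorithm. The logarithms and the polynomial in $m$ would have to be reduced considerably before it could compete on large meshes. The functions $L_j$ do not depend on $W$, so their computation can be shared between pixels. Voronoi cells enter the error analysis only through Lemma~\ref{lem:planar}, which also holds for jittered samples.

Mirrors and glass are not covered, since their reflectance is not a bounded function. Curved occluders are not covered either, since the reduction of visibility to sorting needs straight edges. It would be interesting to know whether the exponent survives in these cases. Two other questions are the exact complexity for textures smoother than Lipschitz, and the best exponent in Corollary~\ref{cor:materials}(ii), where the reflectance is an unknown function of six variables.

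\appendix

\section{Proof of Theorem \ref{th:variance}}\label{app:variance}

The kernel $k$ is symmetric, and vanishes when $x$ and $y$ lie on the same face. The change of variables $y\mapsto\omega_{xy}$ and (A1) give
\begin{equation}\label{eq:k}
\int_Sk(x,y)\dd y\le\pi,\qquad k(x,y)\le\frac{\kappa^{-2}}{\max(r(x),r(y))^2}.
\end{equation}
For a function $u(x,\omega)$, let $\|u\|_*$ be the least $A$ such that $|u|\le A$ and
\[
|u(x,\omega)-u(x',\omega')|\le A\Big(\frac{|x-x'|}{r(x)}+|\omega-\omega'|\Big)^\alpha
\]
whenever $x$ and $x'$ lie on the same face. We use the same norm for functions of $x$ alone. We define $\|u\|_\circ$ in the same way, but with $x'=x$ only. In this appendix, the constants $C$ do not depend on $M$.

\subsection{Variance of one layer}

We need a form of \eqref{eq:planar} that also covers discontinuous functions. As in \cite{VCDR}, it comes from the Poincar\'e inequality.

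\begin{Lem}\label{lem:planar}
Let $\eta$ be a Poisson process of intensity $\lambda$ in $\RR^2$, and let $g$ be bounded and measurable with compact support. Then $X=\sum_{x\in\eta}g(x)v_\eta(x)$ has mean $\int g$, and
\[
\VV[X]\le4\iint|g(x)-g(y)|^2\exp\big(-\pi\lambda|x-y|^2/8\big)\dd x\dd y .
\]
\end{Lem}

\begin{proof}
Let $N(z)$ be the point of $\eta$ nearest to $z$. It has density $y\mapsto\lambda\exp(-\pi\lambda|z-y|^2)$, and $X=\int g(N(z))\dd z$. This gives the mean. Adding a point $x$ to $\eta$ changes $X$ by
\[
D_xX=\int\ind{|z-x|<|z-N(z)|}\big(g(x)-g(N(z))\big)\dd z .
\]
The Cauchy--Schwarz inequality with the weight $\exp(-\pi\lambda|z-x|^2/2)$, whose integral is $2/\lambda$, gives
\[
\EE(D_xX)^2\le2\iint\ind{|z-x|<|z-y|}\,|g(x)-g(y)|^2\exp\Big(\frac{\pi\lambda}2|z-x|^2-\pi\lambda|z-y|^2\Big)\dd z\dd y .
\]
Where the indicator is $1$, the exponent is at most $-\frac{\pi\lambda}4(|z-x|^2+|z-y|^2)$. Integration in $z$ therefore contributes at most $\frac2\lambda\exp(-\pi\lambda|x-y|^2/8)$. We conclude with the Poincar\'e inequality $\VV[X]\le\lambda\int\EE(D_xX)^2\dd x$, which holds for every integrable Poisson functional \cite[Chapter~18]{LastPenrose}.
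\end{proof}

\begin{Lem}\label{lem:layer}
For bounded measurable $g$ on $S$, we have $\EE\int g\dd\mu=\int g\chi\dd x$, and
\begin{align}
\VV\Big[\int g\dd\mu\Big]&\le\frac{128}{Mn}\int_Sg^2\,r\chi\dd x,\label{eq:rough}\\
\VV\Big[\int g\dd\mu\Big]&\le C\|g\|_*^2\,n^{-1-\alpha}.\label{eq:smooth}
\end{align}
\end{Lem}

\begin{proof}
For each $F$ and $i$, apply Lemma~\ref{lem:planar} with $\lambda=Mn2^i$ to the function $g_i=\chi_ig$ on $F$, extended by zero to the plane. Means and variances add up. Each variance is at most $128\lambda^{-1}\int g_i^2$. Since $2^{-i}\chi_i^2\le r\chi_i$, we get \eqref{eq:rough}.

The extension of $\chi_i$ by zero is $2^i$-Lipschitz, and $r\ge2^{-i}$ on its support. Hence $|g_i(x)-g_i(y)|\le2\|g\|_*(2^i|x-y|)^\alpha$ on the whole plane. The support of $g_i$ has area at most $12\cdot2^{-i}$. The variance for $(F,i)$ is thus at most
\[
C\|g\|_*^2\,2^{-i}\,2^{2i\alpha}(n2^i)^{-1-\alpha}=C\|g\|_*^2\,2^{-(2-\alpha)i}\,n^{-1-\alpha}.
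\]
Summing over $i$ and $F$ gives \eqref{eq:smooth}.
\end{proof}

\subsection{Regularity of soft shadows}

\begin{Lem}\label{lem:edge}
Let $x,x'$ lie on a face $F$, and let $y\in S$ lie outside the plane of $F$. If $V(x,y)\ne V(x',y)$, then the closed triangle $xx'y$ meets an edge of a face other than $F$.
\end{Lem}

\begin{proof}
Say that $(x,y)$ meets a face $F'$ and that $(x',y)$ meets none. Then $F'\ne F$. Let $\Pi$ be the plane of $F'$, and suppose that the triangle misses the boundary of $F'$. Its intersection with $\Pi$ is connected and meets $F'$, so it is contained in $F'$. As $[x,x']\subset F$ misses $F'$, the points $x$ and $x'$ lie strictly on the same side of $\Pi$. Since $(x,y)$ meets $\Pi$, the point $y$ lies strictly on the other side. So $(x',y)$ meets $\Pi$, and hence $F'$, a contradiction.
\end{proof}

The next bound is a rigorous counterpart of the estimate that underlies irradiance caching \cite{Ward}.

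\begin{Lem}\label{lem:TV}
If $x,x'$ lie on the same face, then $\int_S|k(x,y)-k(x',y)|\dd y\le C|x-x'|/r(x)$.
\end{Lem}

\begin{proof}
Put $t=|x-x'|$ and $\varrho=\kappa r(x)$. By \eqref{eq:k} we may assume $t\le\varrho/4$. Only points $y$ on other faces contribute, and these satisfy $|x-y|\ge\varrho$. We have
\[
|k(x,y)-k(x',y)|\le|G(x,y)-G(x',y)|+G(x,y)\,|V(x,y)-V(x',y)| .
\]
The first term is at most $Ct|x-y|^{-3}$, and its integral over a face is at most $Ct/\varrho$.

Suppose that the second term is not zero. Lemma~\ref{lem:edge} gives a point $z$ of an edge with $|z-x|\ge\varrho$, at distance at most $t$ from the line $xy$. The sine of the angle between the lines $xy$ and $xz$ is then at most $t/\varrho$. For each of the at most $3m$ edges, fix a plane containing it and $x$. The direction $\omega_{xy}$ lies in a band of area $4\pi t/\varrho$ around one of the corresponding great circles. On each face, the image of $G(x,y)\dd y$ under $y\mapsto\omega_{xy}$ is dominated by the area measure of the sphere. So the second term has integral at most $12\pi m^2t/\varrho$.
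\end{proof}

Write $\Tb=T_{\chi\,\mathrm dx}$, a positive operator of norm at most $\gamma$ on bounded functions. Put
\[
\Phi[a,u](y)=\int_S\chi(x)\,a(x,\omega_{xy})\,k(x,y)\,u(y,\omega_{yx})\dd x .
\]

\begin{Lem}\label{lem:norms}
We have $\|\Tb u\|_\circ\le C\|u\|_\infty$, $\|\Tb u\|_*\le C\|u\|_\circ$ and $\|\Phi[a,u]\|_*\le C\|a\|_\circ\|u\|_*$.
\end{Lem}

\begin{proof}
The first bound holds because $\Tb u(x,\omega)$ depends on $\omega$ only through $f$.

For the other two, let $x,x'$ lie on one face and put $s=|x-x'|/r(x)$. Both $\Tb u(x,\omega)$ and $\Phi[a,u](x)$ have the form $\int k(x,y)g(x,y)\dd y$. Let $A=\|u\|_\circ$ in the first case and $A=\|a\|_\circ\|u\|_*$ in the second, so that $|g|\le CA$. Where $k(x,y)$ and $k(x',y)$ are both positive, we have
\[
|\omega_{xy}-\omega_{x'y}|\le\frac{2|x-x'|}{|x-y|}\le\frac{2s}\kappa,
\]
and hence $|g(x,y)-g(x',y)|\le CAs^\alpha$. Split each of the two kernels into their minimum and a remainder. By \eqref{eq:k} and Lemma~\ref{lem:TV}, the integrals at $x$ and $x'$ differ by at most $CAs^\alpha+CA\min(1,s)\le CAs^\alpha$.
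\end{proof}

\subsection{Reciprocity and bias}

Below, $\sigma$ is a signed measure made of a bounded density and finitely many atoms. Fubini's theorem and the symmetry of $f$ and $k$ give
\begin{equation}\label{eq:recip}
\int\Phi[a,T_\sigma u]\,\chi\dd y=\int\Phi[\Tb a,u]\dd\sigma .
\end{equation}
Let $a_1(x,\omega)=W(x)f(x,\omega_0(x),\omega)$ and $a_j=\Tb^{j-1}a_1$. By Lemma~\ref{lem:norms}, $\|a_j\|_\circ\le C\gamma^j$. Define
\[
\Phi_0[u](x)=W(x)u(x,\omega_0(x)),\qquad \Phi_j[u]=\Phi[a_j,u]\quad(j\ge1).
\]
For each $j\ge0$, the number $\Phi_j[u](y)$ is the integral of $u(y,\cdot)$ against a deterministic signed measure of total variation at most $C\gamma^j$. For $j\ge1$,
\begin{equation}\label{eq:dual}
\int\Phi_0[\Tb^{j-1}T_\sigma u]\,\chi\dd x=\int\Phi_j[u]\dd\sigma .
\end{equation}
Indeed, the case $j=1$ is the definition of $a_1$, and \eqref{eq:recip} gives the induction step.

By independence of the layers, $\Lb_j:=\EE L_j$ satisfies $\Lb_\ell=\Le$ and $\Lb_{j-1}=\Le+\Tb\Lb_j$. So $\|\Lb_j\|_\infty\le H/(1-\gamma)$, and the first two bounds of Lemma~\ref{lem:norms} give
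\begin{equation}\label{eq:Lbar}
\|\Lb_j\|_*\le C\qquad(0\le j\le\ell).
\end{equation}

We now prove (i). Let $\Lb=\sum_{i\ge0}\Tb^i\Le$. Then $\|\Lb-\Lb_0\|_\infty\le C\gamma^\ell\le C/n$, and $L-\Lb=\sum_{j\ge1}\Tb^{j-1}(T-\Tb)L$. Applying \eqref{eq:dual} with $\sigma=(1-\chi)\,\mathrm dx$, we obtain
\[
I-\EE Z_n=\sum_{j\ge0}\int\Phi_j[L]\,(1-\chi)\dd x+\int\Phi_0[\Lb-\Lb_0]\,\chi\dd x .
\]
The set $\{\chi\ne1\}$ has area at most $6m/n$, so the right-hand side is at most $C/n$ in absolute value.

\subsection{Fluctuations at a point}

Let $\xi_j=\mu_j-\chi\,\mathrm dx$. From $L_{j-1}-\Lb_{j-1}=T_{\xi_j}L_j+\Tb(L_j-\Lb_j)$ we get
\begin{equation}\label{eq:mart}
L_j-\Lb_j=\sum_{s=1}^{\ell-j}\Tb^{s-1}T_{\xi_{j+s}}L_{j+s}.
\end{equation}
By \eqref{eq:k}, $\|L_{j-1}\|_\infty\le H+Cn^2\mu_j(S)\|L_j\|_\infty$. So all the norms $\|L_j\|_\infty$ are square integrable, by independence. Since $L_i$ depends only on $\mu_{i+1},\dots,\mu_\ell$, the term of \eqref{eq:mart} that contains $\xi_i$ has mean zero given these measures. The terms are therefore orthogonal.

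\begin{Lem}\label{lem:point}
One can choose $M\le C$ so that $\VV[L_j(x,\omega)]\le\dfrac{C}{n\,r(x)}$ for all $j$, $x$ and $\omega$.
\end{Lem}

\begin{proof}
Let $B<\infty$ be the supremum of $\EE L_i(y,\omega')^2$ over all $i$, all $y$ with $r(y)\ge1/n$, and all $\omega'$. Fix $(x,\omega)$, and for $s\ge1$ put
\[
q_s(y)=(\Tb^{s-1}T_{\delta_y}1)(x,\omega).
\]
Then $\int q_s\chi\dd y=\Tb^s1(x,\omega)\le\gamma^s$.

We bound $q_s$ in two ways. First, $q_s(y)\le\|T_{\delta_y}1\|_\infty\le C/r(y)^2$ by \eqref{eq:k}. Second, $q_s(y)\le C/r(x)^2$. For $s=1$ this is again \eqref{eq:k}. For $s\ge2$, put $b(z,\omega')=q_1(z)f(z,\omega_{zx},\omega')$. Then $(\Tb T_\sigma u)(x,\omega)=\int\Phi[b,u]\dd\sigma$ for all $u$ and $\sigma$, and \eqref{eq:recip} gives
\[
q_s=\Phi[\Tb^{s-2}b,1]\le\pi\|b\|_\infty\le C/r(x)^2 .
\]
The geometric mean of the two bounds is
\begin{equation}\label{eq:q}
q_s(y)\le\frac C{r(x)\,r(y)} .
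\end{equation}

At $(x,\omega)$, the $s$-th term of \eqref{eq:mart} equals $\int g_s\dd\xi_{j+s}$, where $g_s(y)=(\Tb^{s-1}T_{\delta_y}L_{j+s})(x,\omega)$. The number $g_s(y)$ is the integral of $L_{j+s}(y,\cdot)$ against a deterministic positive measure of mass $q_s(y)$. Minkowski's inequality gives $\EE g_s(y)^2\le Bq_s(y)^2$ where $\chi(y)>0$. Since $g_s$ is independent of $\xi_{j+s}$, \eqref{eq:rough} and \eqref{eq:q} yield
\[
\VV[L_j(x,\omega)]\le\frac{128B}{Mn}\sum_{s\ge1}\int q_s^2\,r\chi\dd y\le\frac{CB}{Mn\,r(x)}\sum_{s\ge1}\gamma^s\le\frac{C_0B}{Mn\,r(x)},
\]
where $1\le C_0\le C$. Taking the supremum over $r(x)\ge1/n$ gives $B\le H^2(1-\gamma)^{-2}+C_0B/M$. With $M=2C_0$ we get $B\le2H^2(1-\gamma)^{-2}$, and the lemma follows.
\end{proof}

\subsection{Variance of the estimator}

By \eqref{eq:mart} with $j=0$ and \eqref{eq:dual},
\[
Z_n-\EE Z_n=\sum_{j=0}^\ell\int\Phi_j[L_j]\dd\xi_j ,
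\]
and the terms are again orthogonal. Split $L_j$ into $\Lb_j$ and $L_j-\Lb_j$. By \eqref{eq:Lbar} and Lemma~\ref{lem:norms}, or by (A2) when $j=0$, we have $\|\Phi_j[\Lb_j]\|_*\le C\gamma^j$. So \eqref{eq:smooth} gives
\[
\EE\Big(\int\Phi_j[\Lb_j]\dd\xi_j\Big)^2\le C\gamma^{2j}n^{-1-\alpha}.
\]
By Minkowski's inequality and Lemma~\ref{lem:point}, $\EE\,\Phi_j[L_j-\Lb_j](y)^2\le C\gamma^{2j}/(nr(y))$. We apply \eqref{eq:rough} conditionally on $L_j$ and obtain
\[
\EE\Big(\int\Phi_j[L_j-\Lb_j]\dd\xi_j\Big)^2\le\frac Cn\int_S\frac{\gamma^{2j}}{n\,r(y)}\,r(y)\dd y\le C\gamma^{2j}n^{-2}.
\]
Summing over $j$ proves (ii), since $\alpha\le1$. \qed

\section{Proof of Theorem \ref{th:fast}}\label{app:fast}

\subsection{Generating the layers}

Fix $F$ and $i$, and let $\lambda=Mn2^i$. Tile the plane of $F$ by squares of side $\lambda^{-1/2}\le2^{-i}$. Generate $\eta_{F,i}$ in a square when that square is first needed, and store the result in a search tree. The atoms lie in the $O(Mn)$ squares within distance $2^{2-i}$ of the boundary of $F$.

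For each atom, inspect the surrounding squares ring by ring, as in \cite{BWY}. Stop when the inspected region contains the disc around the atom of radius twice the largest distance from the atom to a point of its current cell. No further point can change the cell. The circumscribed radius of the typical cell has a Gaussian tail at scale $\lambda^{-1/2}$ \cite{Calka}, so the numbers of squares and of points inspected for one atom have bounded moments of all orders. By the Slivnyak--Mecke formula, the pair $(F,i)$ has expected cost at most $Cn\log n$. Since $\ell\le C\log n$, all layers are generated exactly at an expected cost of at most $Cn\log^3n$.

\subsection{Visibility as range searching}

For an edge $e$ with endpoints $a,b$, put
\[
\Delta_e(x,y)=\det(b-a,\,x-a,\,y-a).
\]
Let $\theta_e$ be the polar angle around the oriented line $ab$. For $x,y$ off this line, $\Delta_e(x,y)$ has the sign of $\sin(\theta_e(y)-\theta_e(x))$. Thus $\Delta_e(x,y)>0$ exactly when $\theta_e(y)$ lies in a half-circle determined by $x$, which is a union of at most two subintervals of $[0,2\pi)$.

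Fix a face $F$, with plane $\Pi$, and a point $x\in S$ that lies on the line of no edge. We assume that $x$ is strictly in front of $\Pi$, since otherwise $k(x,\cdot)=0$ on $F$. The zero set of $\Delta_e(x,\cdot)$ is a plane through $x$, so it meets $\Pi$ in a line or not at all. Let $\Pi_x$ be the complement of these lines in $\Pi$. For $y\in\Pi_x$, put $\Theta_e(y)=\ind{\Delta_e(x,y)>0}$ and
\[
U_x(y)=\ind{y\in F}\,\ind{\nu_x\cdot(y-x)>0}\,V(x,y).
\]

\begin{Lem}\label{lem:rect}
At cost $C$, one can compute numbers $c_A(x)$, indexed by the sets $A$ of at most two edges, such that
\[
U_x=\sum_Ac_A(x)\prod_{e\in A}\Theta_e\qquad\text{on }\Pi_x .
\]
\end{Lem}

\begin{proof}
We first show that $U_x$ is constant on each cell of the arrangement of lines. Its first factor is constant, because the sides of $F$ lie on lines of the arrangement. So is its second factor, because for an edge $e$ of the face of $x$, the zero set of $\Delta_e(x,\cdot)$ is the plane of that face. Now let $y,y'$ lie in one cell contained in $F$, and suppose that $V(x,y)\ne V(x,y')$. By Lemma~\ref{lem:edge}, the triangle $yy'x$ contains a point $z\ne x$ of an edge $e$. The ray from $x$ through $z$ meets $[y,y']$ at a zero of $\Delta_e(x,\cdot)$. This is impossible, because the cell is convex.

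So $U_x$ is a function of the $\Theta_e$, and hence a multilinear polynomial in them. Its degree can be lowered to two, by an argument of Varchenko and Gelfand \cite{VG}. Three lines cut the plane into at most seven cells. For any three edges, one of the eight sign patterns is therefore absent, and a product of three factors of the form $\Theta_e$ or $1-\Theta_e$ vanishes on $\Pi_x$. This expresses $\Theta_{e_1}\Theta_{e_2}\Theta_{e_3}$ through monomials of lower degree, and we conclude by induction on the degree.

To find the coefficients, evaluate $U_x$ at one point in each of the $O(m^2)$ cells, and solve a linear system in $O(m^2)$ unknowns.
\end{proof}

Suppose that at most $N$ points $y\in F$ carry vectors of length $P$, where $N\ge2$. For each pair of edges $e,e'$, store the points $(\theta_e(y),\theta_{e'}(y))$ in a two-dimensional range tree, and keep at each node the sum of the vectors below it. Such a tree is built in time $O(P\log N)$ per point, and returns the sum over any axis-parallel rectangle in time $O(P\log^2N)$ \cite[Chapter~5]{deBerg}. Each product in Lemma~\ref{lem:rect} is the indicator of at most four disjoint rectangles. So if the stored points lie in $\Pi_x$, the sum of their vectors weighted by $U_x(y)$ is obtained exactly at cost $CP\log^2N$.

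\subsection{One bounce}

Let $X$ and $Y$ be the sets of atoms of $\mu_{j-1}$ and $\mu_j$, and let $N=2+\#X+\#Y$. These sets are independent, with absolutely continuous intensities. Almost surely, no atom lies on the line of an edge, and $Y\cap F\subset\Pi_x$ for every face $F$ and every $x\in X$ strictly in front of it. We work on this event.

\begin{Lem}\label{lem:sum}
Let $p\ge1$, let $a\in\mathbf N^3$ be a multi-index with $|a|\le2D$, and let $(w_y)_{y\in Y}$ be real numbers. There is a kernel $\tilde k_a$, not depending on $(w_y)$, with
\[
|\tilde k_a(x,y)-k(x,y)\,\omega_{xy}^a|\le\tau\,k(x,y),\qquad\tau=4^{2D+4}(2/3)^p,
\]
such that all the sums $\sum_{y\in Y}\tilde k_a(x,y)w_y$, $x\in X$, can be computed at a total cost of at most $CN\log n\,(p^2\log^2N+p^3)$.
\end{Lem}

\begin{proof}
We treat the points of $Y$ face by face. Enclose $F$ in a unit square of its plane, with coordinates $(y_1,y_2)$. Subdivide dyadically until the squares have diameter less than $\kappa/(4n)$, keeping only those that meet $Y\cap F$. There are at most $C\log n$ levels. Put $q=|a|+4$. For each square $Q$, build the range trees above for $Y\cap F\cap Q$, attaching to $y$ the vector
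\[
\big(w_y\,y_1^{i_1}y_2^{i_2}\big)_{i_1+i_2\le2p+q}.
\]
Each point belongs to one square per level, so this costs at most $CNp^2\log N\log n$.

Let $x\in X$ be strictly in front of $F$. Descend from the root, and stop at a square $Q$ when $\diam Q\le R/3$, where $R$ is the distance from $x$ to the centre of $Q$. At each level only $O(1)$ squares fail this test. A square that fails it at the last level lies within distance less than $\kappa/n\le\kappa r(x)$ of $x$, so it misses $F$ by (A1). Hence $Y\cap F$ is partitioned by at most $C\log n$ squares that pass the test.

For $y\in F$ in such a square, we have $5/6\le|y-x|/R\le7/6$. So $t=|y-x|^2/R^2-1$ is a quadratic polynomial in $(y_1,y_2)$ with $|t|\le1/2$. With $h$ the distance from $x$ to the plane of $F$,
\[
k(x,y)\,\omega_{xy}^a=U_x(y)\;h\,\big(\nu_x\cdot(y-x)\big)\,(y-x)^a\,R^{-q}\,(1+t)^{-q/2}.
\]
Define $\tilde k_a$ by replacing $(1+t)^{-q/2}$ with its Taylor polynomial of degree $p$. By Cauchy's estimate on the circle $|t|=3/4$, the remainder is at most $2^{q+1}(2/3)^p$. Since $(1+t)^{-q/2}\ge2^{-q/2}$, the relative error is at most $4^q(2/3)^p\le\tau$.

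On $Q$, the function $\tilde k_a(x,\cdot)$ is $U_x$ times a polynomial in $(y_1,y_2)$ of degree at most $2p+q$. Horner's rule gives its coefficients at cost $Cp^3$. The range trees give the sums of $U_x(y)w_yy_1^{i_1}y_2^{i_2}$ over $Q$ at cost $Cp^2\log^2N$. Summing over the squares, the points $x$ and the faces proves the lemma.
\end{proof}

\subsection{All bounces}

By (A3), $f(x,\omega,\omega')=\sum_{a,b}f_{ab}(x)\omega^a\omega'^{\,b}$, with multi-indices of length at most $D$. If $u(y,\omega)=\sum_cu_c(y)\omega^c$ has degree at most $D$, so does $T_{\mu_j}u(x,\cdot)$, and we may take its coefficient of $\omega^a$ to be
\[
\sum_{b,c}(-1)^{|c|}f_{ab}(x)\sum_{y\in Y}k(x,y)\,\omega_{xy}^{b+c}\,\mu_j(\{y\})\,u_c(y).
\]
We compute $\widetilde Z_n$ by running \eqref{eq:recursion} on these coefficients at the atoms, with each inner sum replaced as in Lemma~\ref{lem:sum}.

A crude bound on the accumulated error suffices. Use the maximum norm over atoms and multi-indices, and put
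\[
E_0=2^{H(D+1)},\qquad\Lambda_j=CE_0\,n^2\,(1+\mu_j(S)).
\]
By \eqref{eq:k}, the linear part of the exact step $j$ has norm at most $\Lambda_j$. The approximate one differs from it by at most $\tau\Lambda_j$. Suppose that $\tau\le1$, and let $P_j=\prod_{i>j}3\Lambda_i$. By downward induction, the computed coefficients of $L_j$ have norm at most $E_0P_j$ and error at most $\tau E_0P_j$. Hence $|\widetilde Z_n-Z_n|\le\tau\prod_{j=0}^\ell3\Lambda_j$. The layers are independent, and $\EE\mu(S)^2\le C$ by Lemma~\ref{lem:layer}. Therefore
\[
\big(\EE(\widetilde Z_n-Z_n)^2\big)^{1/2}\le4^{2D+4}(2/3)^p\,(CE_0n^2)^{\ell+1}.
\]
This is at most $1/n$ for a suitable $p\le C\log^2n$.

Finally, $N-2$ is Poisson with mean at most $Cn\log n$, so $\EE[N\log^2N]\le Cn\log^3n$. By Lemma~\ref{lem:sum}, one bounce has expected cost at most $Cn\log^8n$. There are $\ell\le C\log n$ bounces. \qed

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:materials}}\label{app:main}

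\begin{proof}[Proof of Theorem \ref{th:main}]
(i) We may assume that $n$ is a power of two. Theorems~\ref{th:variance} and~\ref{th:fast} give $\EE(\widetilde Z_n-I)^2\le Cn^{-1-\alpha}$. We remove the bias as in \cite{McLeish,Rhee}. Let $b=1+\alpha/2$, and draw an independent integer $K\ge1$ with $\PP(K=j)=p_j=(2^b-1)2^{-bj}$. Put
\[
\widehat I_n=\widetilde Z_n+\frac{\widetilde Z_{2^Kn}-\widetilde Z_{2^{K-1}n}}{p_K}.
\]
The last term has second moment at most $C\sum_j(2^jn)^{-1-\alpha}/p_j\le Cn^{-1-\alpha}$, because $b<1+\alpha$. Its mean is a telescoping sum, equal to $I-\EE\widetilde Z_n$. Its expected cost is at most $C\sum_jp_j2^jn\log^9(2^jn)\le Cn\log^9n$, because $b>1$.

(ii) Some face contains a disc on which $W$ is bounded below by a positive constant. Let $N=\lceil2n\rceil$. Place in this disc $N$ disjoint discs with centres $x_i$ and a common radius $h\ge cN^{-1/2}$. On that face, let $\psi_i(x)=(h-|x-x_i|)_+^\alpha$, and let $\psi_i=0$ elsewhere. Take $\Le=\sum_i\epsilon_i\psi_i$, with independent fair bits $\epsilon_i$. All these emissions are admissible. By linearity, $I=\sum_i\epsilon_iI_i$ for some numbers $I_i$. Since $T$ is positive and $W\ge0$,
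\[
I_i\ge\int W\psi_i\dd x\ge cN^{-1-\alpha/2}.
\]
A lookup reveals at most one bit. Given the random choices of the algorithm and the answers it has received, the other bits are still independent and fair. On average at least $N-n\ge N/2$ of them remain. The mean square error, averaged over the bits, is at least the expected conditional variance of $I$. This is at least $cN\cdot N^{-2-\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:materials}]
(i) Let $I_D$ be the pixel value for the materials of degree $D$. Their transport operator is within $\pi\exp(-cD)$ of $T$ in norm, so $|I-I_D|=O(\exp(-cD))$. Choose $D=O(\log n)$ so that this is at most $1/n$. The constants of Theorem~\ref{th:variance} do not depend on $D$, and the cost in Theorem~\ref{th:fast} is polynomial in $D$. We obtain mean square error $O(n^{-1-\alpha})$ at cost $n(\log n)^{O(1)}$. The bias is removed as above.

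(ii) We use polynomial materials as a control variate. Fix a face. For $u\ne0$, let $\hat u$ be $u/|u|$, reflected in the tangent plane if necessary so that it lies in $\Sigma_x$. For $u,v\in[-1,1]^3$, put
\[
f^\sharp(x,u,v)=|u|\,|v|\,f(x,\hat u,\hat v),\qquad L^\sharp(x,u)=|u|\,\Le(x,\hat u),
\]
with the value $0$ when a vector vanishes. These functions extend $f$ and $\Le$, are bounded by $3H$, and are $\alpha$-H\"older with constant $O(H)$.

Let $u^{(d)}$ be the average of $d$ independent random vectors in $\{-1,1\}^3$, each with independent coordinates and mean $u$. With $u^{(d)}$ and $v^{(d)}$ independent, the expectations
\[
f_d(x,u,v)=\EE f^\sharp(x,u^{(d)},v^{(d)}),\qquad \Le_d(x,u)=\EE L^\sharp(x,u^{(d)})
\]
are Bernstein polynomials. Their coefficients are at most $3H2^{6d}$, and are computed at a cost polynomial in $d$. Their H\"older constants are $O(H)$, by monotone coupling of the coordinates and Jensen's inequality. Also, uniformly,
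\begin{equation}\label{eq:bern}
\EE\big|f^\sharp(x,\omega^{(d)},\omega'^{(d)})-f(x,\omega,\omega')\big|+\EE\big|L^\sharp(x,\omega^{(d)})-\Le(x,\omega)\big|=O(d^{-\alpha/2}).
\end{equation}
For large $d$, these materials therefore satisfy (A2) and (A3) with $D=3d$, a fixed multiple of $H$, and $\gamma'=(1+\gamma)/2$. Let $I_d$ be their pixel value. By Theorem~\ref{th:main}, there is $A=A(\alpha)$ such that $I_d$ has an unbiased estimator with cost $O(d^An\log^9n)$ and variance $O(d^An^{-1-\alpha})$.

To estimate $I-I_d$, we use a branching path tracer. Let $Q=\lceil3\pi H\rceil$. Start with a particle $(x_0,\omega_0(x_0))$, where $x_0$ is uniform on $S$. A particle $(x,\omega)$ casts $Q$ independent rays, whose directions $\omega'$ have density $\nu_x\cdot\omega'/\pi$. A ray that first meets $S$ at a point $y$, from the front, creates the particle $(y,-\omega')$ with probability $\pi f(x,\omega,\omega')/Q$. The score is $\operatorname{area}(S)\,W(x_0)$ times the sum of $\Le$ over all particles. Its mean is $I$. If each value of $f$ and $\Le$ is replaced by an independent random value as in \eqref{eq:bern}, the mean becomes $I_d$. Such a value needs one lookup and a few binomial variables, which are drawn in bounded expected time \cite[Chapter~X]{Devroye}.

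Run both versions with the same rays, and with the same uniform variables for the creation of particles. For large $d$, both trees are contained in one tree dominated by a Galton--Watson process with binomial offspring of mean $\gamma'<1$. Its size has bounded fourth moment. By \eqref{eq:bern}, the two trees differ with probability $O(d^{-\alpha/2})$. So the difference $\Delta$ of the scores satisfies $\EE\Delta^4=O(1)$ and, by the Cauchy--Schwarz inequality and \eqref{eq:bern}, $\EE|\Delta|=O(d^{-\alpha/4})$. H\"older's inequality gives $\EE\Delta^2=O(d^{-\alpha/6})$.

Add the average of $N$ independent copies of $\Delta$ to an independent estimator of $I_d$. The result is unbiased. Take $d=\lceil N^t\rceil$ and $n=\lceil N^{1-(A+1)t}\rceil$, where $t>0$ is small. The expected cost is $O(N)$, and the variance is
\[
O\big(N^{-1-\alpha t/6}+N^{At-(1+\alpha)(1-(A+1)t)}\big).
\]
For $t$ small enough in terms of $\alpha$, this is $O(N^{-1-\beta})$ with $\beta=\alpha t/6$.
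\end{proof}

\end{document}
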